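# LOWER BOUNDS AND OPTIMAL RATES FOR THE ESTIMATION OF AN EXPONENTIALLY FLAT MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $\mathbb R^d$ whose distance to its maximum $f(\theta)$ vanishes like $\exp(-|x-\theta|^{-\alpha})$. We first show that, for nonnegative compactly supported kernels and bandwidths including the usual powers of $n$, the kernel mode estimator has a logarithmic rate. Its limit law is uniform on a star body, which is also its almost sure limit set. For radially nonincreasing kernels, an example shows that no deterministic bandwidth gives more than a logarithmic rate. We then consider all estimators, assuming that $f=f(\theta)-\exp(-u^{-\alpha/2})$ near $\theta$. Here $\alpha$ is known, and $u$ is an unknown element of a large Gevrey ball of order $s>1$, with a nondegenerate minimum equal to zero. The minimax rate is $n^{-1/2+o(1)}$ if $s<1+1/\alpha$, lies between two powers of $n$ if $s=1+1/\alpha$, and is slower than every power of $n$ if $s>1+1/\alpha$. Off the threshold, we give the exact constant in the exponent.

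**Mathematics Subject Classification.** 62G05, 62G20, 60F15, 30D15.

## 1. Introduction

Let $f$ be a probability density on $\mathbb R^d$ with a unique mode $\theta$, and let $X_1,X_2,\dots$ be independent observations drawn from $f$. Given a kernel $K$ and a bandwidth $h_n$, Parzen [13] estimates $\theta$ by a maximizer $\theta_n$ of
$$f_n(x)=\frac1{nh_n^d}\sum_{k=1}^nK\Big(\frac{x-X_k}{h_n}\Big).$$
As in Mokkadem and Pelletier [12], we take the maximizer which is smallest in the lexicographic order.

The case of a nonsingular Hessian is well understood. Romano [15] studies asymptotic normality and optimality, and minimax rates are given by Tsybakov [16] and Klemelä [9]. Mokkadem and Pelletier [12] prove a compact law of the iterated logarithm, with an ellipsoid as limit set.

The work on degenerate modes mostly concerns a finite order of flatness. For $d=1$, Vieu [17] bounds the strong rate of $\theta_n$, and weak and strong limit theorems are stated in [12] when some derivative $f^{(p)}(\theta)$ is nonzero; see also Yamasaki and Tanaka [18]. Herrmann and Ziegler [8] derive upper bounds from the shape of the peak alone. Arias-Castro, Qiao and Zheng [1], extending Donoho and Liu [5], obtain the minimax rate $n^{-1/(d+2p)}$ when $f(\theta)-f(x)\asymp|x-\theta|^p$. Mokkadem and Pelletier point out that their assumptions leave out the case where all the derivatives vanish at $\theta$. We know of no limit law or sharp minimax rate in this case. We study it in every dimension, for the flatness $\exp(-|x-\theta|^{-\alpha})$.

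We first show that no polynomial rate survives for the kernel mode estimator. For a nonnegative compactly supported kernel and the usual bandwidths,
$$\big(\tfrac12\ln(nh_n^d)\big)^{1/\alpha}(\theta_n-\theta)$$
is asymptotically uniform on a star body $S$. The same sequence has $S$ as its almost sure limit set, so the iterated logarithm disappears. We also construct a density for which the error is at least of order $(\ln n)^{-2/\alpha}$, for all radially nonincreasing kernels and all deterministic bandwidths.

Our main question is how far another estimator can improve on these rates. We suppose that
$$f(x)=f(\theta)-\exp\big(-u(x)^{-\alpha/2}\big)$$
near $\theta$, where $\alpha$ is known and $u$ is unknown, with a nondegenerate minimum $u(\theta)=0$. By the Morse lemma, these are the peaks obtained from the model peak by a smooth change of coordinates. The sample carries no information on $u$ within a distance of order $(\ln n)^{-1/\alpha}$ from $\theta$, so $u$ has to be extrapolated across a hole. When $u$ is Gevrey of order $s$, the outcome changes at
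$$s_*=1+1/\alpha,$$
which is the Gevrey order of $\exp(-|x|^{-\alpha})$ itself. Below $s_*$ the mode can be estimated at a nearly parametric rate, and above $s_*$ no estimator has a polynomial minimax rate. In both regimes the lower and upper bounds have the same constant in the exponent. At $s=s_*$ we prove polynomial bounds, but their exponents do not match.

Several ideas come from earlier work.

- The reduction to a modulus of continuity is that of Donoho and Liu [5], and smoothness classes of the kind we use appear in Butucea and Tsybakov [3].
- The closest statistical problem we know is regression at an exponentially flat zero of the design, where Gaïffas [7] finds logarithmic rates under finite smoothness.
- Our extremal problem is an analogue, for entire functions, of the weighted polynomial problem of Mhaskar and Saff [11]. Our extremal functions imitate the superposition formula of Buyarov and Rakhmanov [4]. Batenkov, Demanet and Mhaskar [2] apply weighted potential theory to another extrapolation problem.
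- The uniform location of the maximum of a stationary process is classical; see Leadbetter, Lindgren and Rootzén [10].

Section 2 contains the assumptions and the statements, and Section 3 the proofs.

## 2. Assumptions and results

Throughout, $\alpha>0$ is fixed, $|\cdot|$ is the Euclidean norm and $B(x,r)$ is a closed ball. Set
$$w_n=\big(\tfrac12\ln(nh_n^d)\big)^{-1/\alpha}.$$
For the kernel mode estimator we need the following assumptions.

**(A1)** i) $\sup_{|x-\theta|>\delta}f(x)<f(\theta)$ for every $\delta>0$;

ii) there is a continuous function $N$, positively homogeneous of degree one and positive off the origin, such that
$$-\ln\big(f(\theta)-f(\theta+x)\big)\sim N(x)^{-\alpha}\quad\text{as }x\to0.$$

**(A2)** i) $K$ is a continuous, compactly supported probability density;

ii) $K$ satisfies the covering number condition of [12]: the $L^2(Q)$ covering numbers of its translates and dilates are polynomially bounded, uniformly over probabilities $Q$.

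**(A3)** $\ln(nh_n^d)/\ln\ln n\to\infty$ and $h_n=o(w_n)$.

**Theorem 2.1** (Limit law and limit set of the kernel mode estimator)**.** *Assume (A1–A3), and set $S=\{N\le1\}$.*

*i) $(\theta_n-\theta)/w_n$ converges in distribution to the uniform law on $S$.*

*ii) With probability one, $(\theta_n-\theta)/w_n$ is relatively compact and its limit set is $S$.*

**Remarks.**

1) (A3) holds for $h_n=n^{-a}$ with $0<a<1/d$. For $d=1$, it follows from the bandwidth condition (A'6) imposed in [12] in the degenerate case.

2) Every function $N$ as in (A1) can occur. The limit set therefore need not be convex or symmetric.

We now define the model in which all estimators are compared. Fix $s>1$ and $\gamma>0$. For $u(x)=\int e^{i\xi\cdot x}\hat u(\xi)\,d\xi$, set
$$\|u\|=\int_{\mathbb R^d}|\hat u(\xi)|\exp\big(\gamma|\xi|^{1/s}\big)\,d\xi .$$
This norm is submultiplicative. The functions for which it is finite for some $\gamma$ are, locally, the Gevrey functions of order $s$. Set $\varphi(t)=\exp(-t^{-\alpha/2})$ for $t>0$, and $\varphi(t)=0$ otherwise. Given $L>0$ and $0<r\le1/16$, let $\mathcal F$ be the set of densities $f$ satisfying the following assumption for some $\theta$.

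**(A4)** i) There is a real function $u$ with $\|u\|\le L$ and $u(\theta)=0$ such that, on $B(\theta,r)$,
$$u(x)\ge|x-\theta|^2\quad\text{and}\quad f(x)=f(\theta)-\varphi(u(x));$$

ii) $f\le f(\theta)-\varphi(r^2)$ outside $B(\theta,r)$.

Each $f\in\mathcal F$ is infinitely differentiable near $\theta$, and all its derivatives vanish at $\theta$. It satisfies (A1) with $N(x)^2=\frac12x^tD^2u(\theta)x$, so $S$ is then an ellipsoid.

**Theorem 2.2** (Lower bound for all bandwidths)**.** *There is a density $f_*$, depending only on $d$ and $\alpha$, with the following properties.*

*i) For all $s,\gamma,r$, it belongs to $\mathcal F$ when $L$ is large enough.*

*ii) Let $K$ be a continuous probability density which is a nonincreasing function of $|x|$, and let $(h_n)$ be any positive deterministic sequence. Under $f_*$, the event*
$$|\theta_n-\theta|\ge\tfrac12(2\ln n)^{-2/\alpha}$$
*has probability at least $\frac12-o(1)$, and almost surely occurs infinitely often.*

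To state the main result, define the minimax risk
$$\mathcal R_n=\inf_T\sup_{f\in\mathcal F}\mathrm E_f\min\big(|T(X_1,\dots,X_n)-\theta|,1\big).$$
For $p>-1$, set
$$m_p=\frac2\pi\int_0^{\pi/2}\cos^p\vartheta\,d\vartheta=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2+1)},$$
and let
$$A=s_*(\alpha m_\alpha)^{1/(1+\alpha)},\qquad B=(s-1)\Big(\frac{\gamma\,m_{-1/s}}s\Big)^{s/(s-1)}.$$

**Theorem 2.3** (Optimal rates)**.** *There is $L_0=L_0(d,s,\gamma,r)$ such that the following holds for $L\ge L_0$.*

*i) If $s<s_*$, then*
$$\mathcal R_n=\frac1{\sqrt n}\exp\Big[(A+o(1))\Big(\frac{\ln n}{2\gamma}\Big)^{s/s_*}\Big].$$

*ii) If $s=s_*$, then $n^{-\kappa_2+o(1)}\le\mathcal R_n\le n^{-\kappa_1+o(1)}$, where*
$$\kappa_1=\max_{0<z<\gamma}\frac{z^\alpha(\gamma-z)}{2(1+\gamma z^\alpha)}>0,\qquad\kappa_2=\frac\gamma{2(\gamma+A)}<\frac12 .$$

*iii) If $s>s_*$, then*
$$\mathcal R_n=\exp\Big[-(B+o(1))\Big(\frac{\ln n}2\Big)^{1/(\alpha(s-1))}\Big].$$

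*The lower bounds still hold if $\mathcal F$ is restricted to $C^\infty$ densities. The upper bounds also hold almost surely: there are estimators $T_n$ and a deterministic sequence $v_n$, of the form given by the upper bound, such that for each $f\in\mathcal F$, almost surely $|T_n-\theta|\le v_n$ for large $n$.*

**Remarks.**

1) For the classical flat function $e^{-1/|x|^2}$, we have $s_*=A=3/2$.

2) Under $f_*$, Part i) gives an estimator with almost sure error at most $n^{-1/2+o(1)}$, whereas the kernel estimators of Theorem 2.2 have logarithmic errors.

3) Both $\kappa_1$ and $\kappa_2$ tend to $0$ as $\gamma\to0$ and to $1/2$ as $\gamma\to\infty$. We have not determined the exact exponent in Part ii).

4) The estimator $T_n$ uses the parameters of $\mathcal F$, including $\alpha$. We make no claim about its computational cost.

## 3. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line.

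### 3.1. Limit law and limit set of the kernel mode estimator

Take $\theta=0$, drop the index $n$ from $h_n$ and $w_n$, and set $\lambda=nh^d$ and $g=f(0)-f$. Let $K$ vanish outside $B(0,R)$. By (A3), every positive power of $\lambda$ dominates every power of $\ln n$.

Fix $\varepsilon\in(0,1)$. By (A1), there is $a\in(0,1/2)$ such that, for large $n$,
$$g\le\lambda^{-1/2-a}\ \text{ on }(1-\tfrac\varepsilon2)wS,\qquad g\ge\lambda^{-1/2+a}\ \text{ outside }(1+\tfrac\varepsilon2)wS.\tag1$$
For a bounded density and a kernel satisfying (A2), Theorem 1 of Einmahl and Mason [6] gives $\|f_n-\mathrm Ef_n\|_\infty=O(\sqrt{\ln n/\lambda})$ almost surely, for any bandwidths with $\ln n/n\le h^d\le1$. Since $K\ge0$ and $h=o(w)$, (1) gives $\mathrm Ef_n(0)\ge f(0)-\lambda^{-1/2-a}$, and $\mathrm Ef_n\le f(0)-\lambda^{-1/2+a}$ outside $(1+\varepsilon)wS$. Hence
$$\theta_n\in(1+\varepsilon)wS\quad\text{for large }n,\text{ almost surely.}\tag2$$

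Let $\Pi$ be a Poisson process with constant intensity $nf(0)$. Set
$$Z(x)=\sum_{y\in\Pi}K\Big(\frac{x-y}h\Big),\qquad Z(W)=\max_{x\in W}Z(x),\qquad\Delta=\lambda^{1/2-3a/4}.$$

**Lemma 3.1.** *$P(|Z(W)-t|\le\Delta)\to0$, uniformly in $t\in\mathbb R$ and in the nonempty compact set $W\subset B(0,1)$.*

*Proof.* Cut $\mathbb R^d$ into cubic cells whose side is a small constant multiple of $h$. There is then $\kappa>0$ such that, for each $x$, we have $K((x-\cdot)/h)\ge\kappa$ on some cell. The number $N_q$ of points of $\Pi$ in a cell $q$ is Poisson with mean $\mu\asymp\lambda$. Let $\mathcal G$ be the event that $N_q\le\mu+\sqrt\mu\ln n$ for all cells meeting $B(0,2)$. Then $P(\mathcal G)\to1$.

Let $k$ be an integer with $\lambda^{1/2-a/2}\le k\le\lambda^{1/2-a/4}$. Adding $k$ independent uniform points to a fixed cell $q$ multiplies the law of $\Pi$ by the density
$$N_q(N_q-1)\cdots(N_q-k+1)/\mu^k.$$
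For large $n$, this density is at most $2$ on $\{N_q\le\mu+\sqrt\mu\ln n+k\}$.

Suppose that $\mathcal G$ holds and $|Z(W)-t|\le\Delta$. Let $x$ be the first maximizer on $W$, let $q$ be the first cell on which $K((x-\cdot)/h)\ge\kappa$, and add $k$ points to $q$. The new maximum lies in
$$I_k=\big[t-\Delta+\kappa k,\ t+\Delta+\|K\|_\infty k\big].$$
Since the maximum has increased, every new maximizer is within $Rh$ of $q$. A given configuration has this last property for at most $C$ cells. Summing over $q$, we get
$$P\big(|Z(W)-t|\le\Delta,\ \mathcal G\big)\le2C\,P\big(Z(W)\in I_k\big).$$
Taking $k$ along a geometric progression with a large ratio gives at least $c\ln\lambda$ disjoint intervals $I_k$. The left-hand side is therefore $O(1/\ln\lambda)$. ∎

Let $Q_1,\dots,Q_m$ be the closed cubes of a fixed grid which meet $(1+\varepsilon)S$. Consider a slab of thickness $2Rh$ along a face of $wQ_i$. For any fixed $J$ and large $n$, the cube $wQ_i$ contains $J$ translates of this slab, itself included, at mutual distances greater than $2Rh$. The maxima of $Z$ over them are independent and identically distributed. By Lemma 3.1, ties have vanishing probability, so the slab contains a maximizer of $Z$ on $wQ_i$ with probability at most $1/J+o(1)$.

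Thus, with probability tending to one, each $Z(wQ_i)$ equals the maximum over $wQ_i$ with its $2d$ slabs removed. These $m$ maxima are independent and identically distributed. Applying Lemma 3.1 again,
$$P\Big(Z(wQ_i)>\Delta+\max_{j\ne i}Z(wQ_j)\Big)\to\frac1m.\tag3$$

Let $U$ be a ball of radius $Cw$ containing the $Rh$-neighbourhood of all the $wQ_i$. The total variation distance between the binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ is at most $p$, and $P(X_1\in U)\to0$. So we may replace the sample points in $U$ by a Poisson process of intensity $nf$. We obtain $\Pi$ by adding an independent Poisson process of intensity $ng$.

Then $\lambda f_n\le Z$ on all the $wQ_i$. By (1), Chernoff's bound and a union bound over cells, $Z-\lambda f_n\le C\lambda^{1/2-a}\le\Delta$ on $(1-\varepsilon)wS$ with probability tending to one. Together with (2), this shows that if $Q_i\subset(1-\varepsilon)S$, the event in (3) implies $\theta_n\in wQ_i$, up to a vanishing probability. These events are disjoint, so for every open set $O$,
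$$\liminf_nP(\theta_n/w\in O)\ge\frac1m\#\{i:Q_i\subset O\cap(1-\varepsilon)S\}.$$
The boundary of $S$ has measure zero, by homogeneity of $N$. Letting the mesh and then $\varepsilon$ tend to zero, the right-hand side tends to $\mathrm{vol}(O\cap S)/\mathrm{vol}(S)$. This proves Part i).

By (2), the sequence $\theta_n/w_n$ is almost surely bounded, with all its limit points in $S$. If an open ball $O$ meets $S$, Part i) shows that $\{\theta_n/w_n\in O\text{ infinitely often}\}$ has positive probability. This event is exchangeable, so it has probability one by the Hewitt–Savage law. Taking a countable base of balls proves Part ii). ∎

### 3.2. Lower bound for all bandwidths

We shall use the following standard facts (Rodino [14], Chap. 1). For $1<s'<s$, there are compactly supported cutoff functions of Gevrey order $s'$. Such a cutoff, multiplied by a function analytic near its support, has a Fourier transform which is $O(\exp(-c|\xi|^{1/s'}))$. Its norm is therefore finite for every $\gamma$. All cutoffs below are of this kind, with values in $[0,1]$.

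Let $B_\rho$ be the ball of radius $\rho$ centred at $-\min(\rho,1/8)^2e_1$. These balls increase with $\rho$, and $\rho(x)=\min\{\rho:x\in B_\rho\}$ satisfies $\frac78\rho(x)\le|x|\le\frac98\rho(x)$. Choose a finite measure $\Psi$ on $(0,\infty)$ with $\Psi(0,\rho)=\varphi(2\rho^2)$ for $\rho\le1/8$ and $\int\mathrm{vol}(B_\rho)\,\Psi(d\rho)=1$. Define
$$f_*(x)=\int\mathbf 1_{B_\rho}(x)\,\Psi(d\rho)=\Psi[\rho(x),\infty).$$
For $|x|\le1/10$, we have $f_*=f_*(0)-\varphi(u)$, where
$$u(x)=2\rho(x)^2=1-2x_1-\sqrt{(1-2x_1)^2-4|x|^2}.$$
This function is analytic and satisfies $u(x)\ge|x|^2$. Multiplying it by a cutoff gives (A4) i), and (A4) ii) follows from $\rho(x)\ge\frac89|x|$. This proves Part i) of Theorem 2.2.

Set $t=\frac12(2\ln n)^{-2/\alpha}$ and $H=\{x_1\le-t\}$, and let $x^*$ be the reflection of $x$ in $\partial H$. Each observation is obtained by drawing a radius $\rho$, then a uniform point of $B_\rho$. For large $n$, the radius is less than $\sqrt t$ with probability at most $\varphi(2t)=n^{-2}$. Condition on all $n$ radii being at least $\sqrt t$. The centres then lie in $H$, so the observations are independent with a density $p$ such that $p(x)\ge p(x^*)$ on $H$.

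Such a sample can be generated as follows. Draw $Y_1,\dots,Y_n$ from the density $(p(y)+p(y^*))/2$, and reflect each $Y_i\notin H$ with probability
$$\frac{p(Y_i^*)-p(Y_i)}{p(Y_i^*)+p(Y_i)}.$$
By symmetry, the kernel estimate built on the $Y_i$ has a maximizer in $H$ with probability at least $1/2$. Since $K$ is radially nonincreasing, each reflection can only raise the estimate on $H$ and lower it outside $H$. So $f_n$ then has a maximizer in $H$, and its lexicographically smallest maximizer lies in $H$. Hence $P(|\theta_n|\ge t)\ge\frac12(1-1/n)$. The Hewitt–Savage law gives the almost sure statement. ∎

### 3.3. An extrapolation problem

Set $\nu=1/s$. Call a real function $b$ on $\mathbb R^d$ *admissible at level* $\Lambda$ if
$$\|b\|\le1\quad\text{and}\quad|b(x)|\le\exp\big(|x|^{-\alpha}-\Lambda\big)\ \text{ for }x\ne0.$$
Let $\omega^+(\Lambda)$ and $\omega^-(\Lambda)$ be the suprema of $\|b\|_\infty$ and of $b(0)$ over these functions, so that $\omega^-\le\omega^+$.

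**Proposition 3.2.** *As $\Lambda\to\infty$, both $\omega=\omega^+$ and $\omega=\omega^-$ satisfy:*

*i) if $s<s_*$, $\ \ln\omega=-\Lambda+(A+o(1))(\Lambda/\gamma)^{s/s_*}$;*

*ii) if $s=s_*$, $\ -(2\kappa_2+o(1))\Lambda\le\ln\omega\le-(2\kappa_1+o(1))\Lambda$;*

*iii) if $s>s_*$, $\ \ln\omega=-(B+o(1))\Lambda^{1/(\alpha(s-1))}$.*

We say that an entire function $F$ has *type* $\tau$ if $|F(z)|\le Ce^{\tau|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is then supported in $B(0,\tau)$. For $z\in\mathbb C^k$, write $z\cdot z=\sum z_j^2$. The identity $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$ gives
$$|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|.\tag4$$

#### 3.3.1. *Upper bounds on $\omega^+$*

**Lemma 3.3.** *Let $F$ be an entire function of one variable, of type $\tau$, and let $y>0$. Suppose that $|F(t)|\le e^{V(|t|)}$ for real $t$ with $|t|\ge y$, where $V$ is nonincreasing. Then*
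$$\sup_{\mathbb R}|F|\le\sqrt2\exp\Big(\tau y+\frac2\pi\int_0^{\pi/2}V\Big(\frac y{\cos\vartheta}\Big)d\vartheta\Big).$$

*Proof.* The function $H(z)=F(z)\overline{F(\bar z)}+F(-z)\overline{F(-\bar z)}$ is even and has type $2\tau$. Fix a real $x$. By (4), $J(\zeta)=H(\sqrt{\zeta^2+x^2+y^2})$ is entire of type $2\tau$, so $J(\zeta)e^{2i\tau\zeta}$ is bounded in the upper half-plane. The Poisson–Jensen inequality at $\zeta=iy$ gives
$$\ln|J(iy)|\le2\tau y+\frac2\pi\int_0^{\pi/2}\ln|J(y\tan\vartheta)|\,d\vartheta .$$
Finally, $J(iy)=H(x)\ge|F(x)|^2$ and $|J(y\tan\vartheta)|\le2\exp(2V(y/\cos\vartheta))$. ∎

Let $b$ be admissible and let $v$ be a unit vector. For $\sigma>0$, the function
$$E(t)=\int_{|\xi|\le\sigma}e^{it\xi\cdot v}\hat b(\xi)\,d\xi$$
has type $\sigma$, and $|b(tv)-E(t)|\le e^{-\gamma\sigma^\nu}$ for real $t$.

• If $s<s_*$, take $\sigma=(\Lambda/\gamma)^s$, so that $|E(t)|\le2\exp(|t|^{-\alpha}-\Lambda)$. Lemma 3.3 gives
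$$|b(tv)|\le4\exp\big(-\Lambda+\sigma y+m_\alpha y^{-\alpha}\big).$$
For $y=(\alpha m_\alpha/\sigma)^{1/(1+\alpha)}$, we have $\sigma y+m_\alpha y^{-\alpha}=A\sigma^{1/s_*}$, which is the required bound.

• If $s=s_*$, fix $0<z<\gamma$, and take $y^{-\alpha}=\Lambda/(1+\gamma z^\alpha)$ and $\sigma=(z/y)^{1+\alpha}$. Then
$$\gamma\sigma^\nu=\Lambda-y^{-\alpha}=\gamma z^\alpha y^{-\alpha},\qquad\sigma y=z^{1+\alpha}y^{-\alpha}.$$
So $|E(t)|\le2e^{-\gamma\sigma^\nu}$ for $|t|\ge y$, and Lemma 3.3 gives $|b(tv)|\le4\exp(-z^\alpha(\gamma-z)y^{-\alpha})$. It remains to optimize over $z$.

• If $s>s_*$, we apply the lemma on the Fourier side. For $|t|\ge1$ we already have $|b(tv)|\le e^{1-\Lambda}$. Set $G(t)=\chi_1(t)b(tv)$, where $\chi_1$ is a cutoff equal to $1$ on $[-1,1]$. Subadditivity of $|\eta|^\nu$ gives $|\hat G(\eta)|\le Ce^{-\gamma|\eta|^\nu}$. Fix $\varepsilon\in(0,1)$, and set
$$\tau=((1-\varepsilon)\Lambda)^{-1/\alpha},\qquad F(\eta)=\frac1{2\pi}\int_{-\tau}^\tau G(t)e^{-it\eta}\,dt.$$
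Then $F$ has type $\tau$, and $|F-\hat G|\le Ce^{-\varepsilon\Lambda}$ on $\mathbb R$. So Lemma 3.3 applies with $V(t)=C-\min(\gamma t^\nu,\varepsilon\Lambda)$.

Take $y=(\nu\gamma m_{-\nu}/\tau)^{1/(1-\nu)}$. Since $s>s_*$, we have $y^\nu\asymp\Lambda^{1/(\alpha(s-1))}=o(\Lambda)$. By dominated convergence,
$$\ln\sup_{\mathbb R}|F|\le\tau y-(1+o(1))\gamma m_{-\nu}y^\nu=-(B+o(1))\tau^{-1/(s-1)}.$$
Splitting the Fourier inversion integral at $|\eta|=\Lambda^s$ gives
$$\|G\|_\infty\le C\Lambda^s\big(\sup_{\mathbb R}|F|+e^{-\varepsilon\Lambda}\big)+Ce^{-\gamma\Lambda/2}.$$
The required bound follows on letting $\varepsilon\to0$.

#### 3.3.2. *Lower bounds on $\omega^-$*

For $a,y>0$, define on $\mathbb C^d$ the entire function
$$\Gamma_{a,y}(z)=\frac{\cos\big(a\sqrt{z\cdot z-y^2}\big)}{\cosh(ay)}.$$
It equals $1$ at the origin. Applying (4) to $(z,iy)$ gives $|\Gamma_{a,y}(z)|\le e^{a|\operatorname{Im}z|}$. For real $x$,
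$$|\Gamma_{a,y}(x)|\le\frac{\cosh\big(a\sqrt{(y^2-|x|^2)_+}\big)}{\cosh(ay)}.\tag5$$

For $p>-1$, the substitution $y=t/\cos\vartheta$ and the identity $\frac\pi2m_pm_{p+1}=1/(p+1)$ give
$$(p+1)m_p\int_t^\infty\frac{t\,y^{-p-2}}{\sqrt{y^2-t^2}}\,dy=t^{-p-1}.$$
Integrate this over $(t,\infty)$ when $p=\alpha$, and over $(0,t)$ when $p=-\nu$. With $k_t(y)=y-\sqrt{(y^2-t^2)_+}$, we obtain
$$\alpha(\alpha+1)m_\alpha\int_0^\infty\sqrt{(y^2-t^2)_+}\;y^{-\alpha-2}\,dy=t^{-\alpha},\tag6$$
$$\nu(1-\nu)m_{-\nu}\int_0^\infty k_t(y)\,y^{\nu-2}\,dy=t^\nu.\tag7$$
Fix a small $\varepsilon>0$.

• Suppose $s\le s_*$. Define $\sigma$ by $\gamma\sigma^\nu+A\sigma^{1/s_*}=(1-\varepsilon)\Lambda$, and set $y_0=(\alpha m_\alpha/\sigma)^{1/(1+\alpha)}$. The measure
$$\mu(dy)=\alpha(\alpha+1)m_\alpha\,y^{-\alpha-2}\,dy\quad\text{on }[y_0,\infty)$$
has mass $\sigma$ and first moment $A\sigma^{1/s_*}$. Set $y_j=(1+\varepsilon)^jy_0$ and $a_j=\mu[y_j,y_{j+1})$. By scaling, there is $J=J(\varepsilon,\alpha)$ such that $\sum_{j<J}a_jy_j\ge(1-2\varepsilon)A\sigma^{1/s_*}$.

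The function $F=\prod_{j<J}\cosh(a_jy_j)\Gamma_{a_j,y_j}$ has type $\sigma$. By (5) and (6), for real $x$,
$$|F(x)|\le\min\big(e^{|x|^{-\alpha}},F(0)\big),\qquad2^{-J}e^{(1-2\varepsilon)A\sigma^{1/s_*}}\le F(0)\le e^{A\sigma^{1/s_*}}.$$
Let $\psi$ be a real Schwartz function with spectrum in $B(0,1)$ and $|\psi|\le\psi(0)=1$, and set $b=e^{-\Lambda}\psi F$. Its spectrum lies in $B(0,\sigma+1)$, and $|\hat b|\le Ce^{-\Lambda}F(0)$. So, for large $\Lambda$,
$$\|b\|\le C(\sigma+1)^d\exp\big(\gamma(\sigma+1)^\nu+A\sigma^{1/s_*}-\Lambda\big)\le1.$$
Thus $b$ is admissible, and $b(0)=e^{-\Lambda}F(0)$. If $s<s_*$, then $\sigma\sim((1-\varepsilon)\Lambda/\gamma)^s$. If $s=s_*$, then $\sigma^{1/s_*}=(1-\varepsilon)\Lambda/(\gamma+A)$. Letting $\varepsilon\to0$ gives the lower bounds in i) and ii).

• Suppose $s>s_*$. Set
$$\tau=\Lambda^{-1/\alpha},\qquad\gamma'=\frac{(1+\varepsilon)^2}{1-\varepsilon}\gamma,\qquad y_0=\Big(\frac{\nu\gamma'm_{-\nu}}\tau\Big)^{1/(1-\nu)}.$$
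The measure $\mu(dy)=\gamma'\nu(1-\nu)m_{-\nu}\,y^{\nu-2}\,dy$ on $[y_0,\infty)$ has mass $\tau$. From (7) and $k_t(y)\le y$, we get
$$\int k_t\,d\mu\ge\gamma't^\nu-D,\qquad D=\gamma'(1-\nu)m_{-\nu}y_0^\nu=B'\Lambda^{1/(\alpha(s-1))},$$
where $B'$ is the constant $B$ with $\gamma'$ in place of $\gamma$. Define $y_j$ and $a_j$ from $\mu$ as before, for all $j\ge0$. Since $k_t(y)/y$ is nonincreasing,
$$\sum_ja_jk_t(y_j)\ge(1+\varepsilon)^{-1}\int k_t\,d\mu.$$
Moreover, $\inf_ja_jy_j\to\infty$ as $\Lambda\to\infty$. So, by (5) and the convexity of $\ln\cosh$, for large $\Lambda$ and real $\xi$,
$$\Gamma_{a_j/2,y_j}(\xi)^2\le\exp\Big(-2\,\frac{\ln\cosh(a_jy_j/2)}{y_j}\,k_{|\xi|}(y_j)\Big)\le\exp\big(-(1-\varepsilon)a_jk_{|\xi|}(y_j)\big).$$
The partial products of the functions $\Gamma_{a_j/2,y_j}^2$ are bounded by $e^{\tau|\operatorname{Im}z|}$. By Montel's theorem, a subsequence converges to an entire function $F$ with the same bound, with $F(0)=1$, and with
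$$0\le F(\xi)\le\exp\big(D-(1+\varepsilon)\gamma|\xi|^\nu\big)\quad\text{on }\mathbb R^d.$$
Define $b$ by $\hat b=ce^{-D}F$, where $c$ is independent of $\Lambda$ and small enough that $\|b\|\le1$. Then $b$ is real, bounded by $1$ and supported in $B(0,\tau)$, so it is admissible. By Cauchy's estimates, $F\ge1/2$ on a fixed ball around the origin, so $b(0)\ge c'e^{-D}$. Letting $\varepsilon\to0$ completes the proof of Proposition 3.2. ∎

### 3.4. Upper bounds in Theorem 2.3

All constants in this section are uniform over $\mathcal F$. A *box* is a product of intervals.

**Lemma 3.4.** *Let $D$ be smooth on the cube $x+[0,\ell_0]^d$, with $|\partial_v^kD|\le(C_0k)^{C_0k}$ for all $k\ge1$ and all unit vectors $v$. Suppose that the integral of $D$ over each box in this cube is at most $\delta$ in absolute value. Then $|D(x)|\le\delta(\ln1/\delta)^C$ for $\delta\le\delta_0$, where $C$ and $\delta_0$ depend only on $C_0$, $\ell_0$ and $d$.*

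*Proof.* Set $k=\lceil\ln1/\delta\rceil$ and $\ell=(C_0k)^{-C_0}/(e\sqrt d)$. On $x+[0,\ell]^d$, the Taylor polynomial $p$ of $D$ at $x$, of degree $k-1$, is within $e^{-k}\le\delta$ of $D$. The polynomial $q(y)=\int_{[x,y]}p$ has degree at most $k$ in each variable, and is bounded by $2\delta$ on this cube. Markov's inequality in each variable gives
$$|D(x)|=|\partial_1\cdots\partial_dq(x)|\le2\delta\,(2k^2/\ell)^d.\qquad∎$$

Let $\chi$ be a cutoff equal to $1$ on $B(0,r/4)$ and supported in $B(0,r/2)$.

**Lemma 3.5.** *Let $f,\tilde f\in\mathcal F$ have modes $\theta,\tilde\theta$, and suppose that their masses on every box differ by at most $\delta$. If $\delta$ is small, then*
$$|\theta-\tilde\theta|\le\Lambda^C\omega^+(\Lambda),\quad\text{where }\Lambda=\ln(1/\delta)-C\ln\ln(1/\delta).$$

*Proof.* Let $u$ and $\tilde u$ be given by (A4). They satisfy the derivative bounds of Lemma 3.4. Since $D^2\tilde u(\tilde\theta)\ge2I$, there is a constant $\eta\le r/4$ such that $D^2\tilde u\ge I$ on $B(\tilde\theta,\eta)$.

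We first show that $|\theta-\tilde\theta|\le\eta$. Suppose not, and let $Q$ and $\tilde Q$ be cubes of a small fixed side $\ell$, centred at $\theta$ and $\tilde\theta$. By (A4),
$$\int_Q(f-\tilde f)+\int_{\tilde Q}(\tilde f-f)\ge2\ell^d\big(\varphi(\eta^2/4)-\varphi(C\ell^2)\big)>0.$$
This is impossible for small $\delta$.

Both representations (A4) i) therefore hold on $B(\theta,3r/4)$. Cauchy's estimates on a disc of radius $ct$ around $t$ give $|\varphi^{(k)}(t)|\le(Ck)^{Ck}$. Faà di Bruno's formula has at most $k^k$ terms, so $f-\tilde f$ satisfies the derivative bounds of Lemma 3.4 on this ball. Hence $|f-\tilde f|\le e^{-\Lambda}$ on $B(\theta,r/2)$.

This last ball contains both modes, so $|f(\theta)-\tilde f(\tilde\theta)|\le e^{-\Lambda}$. Consequently $|\varphi(u)-\varphi(\tilde u)|\le2e^{-\Lambda}$ on $B(\theta,r/2)$. Now $(\varphi^{-1})'(y)\le C/y$ on $(0,\varphi(L)]$. So $|u-\tilde u|\le Ce^{-\Lambda}/\varphi(u)$ wherever $\varphi(u)\ge4e^{-\Lambda}$. Elsewhere the same bound holds because $|u-\tilde u|\le L$. Thus
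$$|u(x)-\tilde u(x)|\le C\exp\big(|x-\theta|^{-\alpha}-\Lambda\big)\quad\text{on }B(\theta,r/2).$$

It follows that $c\,\chi\cdot(\tilde u-u)(\theta+\cdot)$ is admissible at level $\Lambda$, and so $|\tilde u-u|\le C\omega^+(\Lambda)$ on $B(\theta,r/4)$. Apply Lemma 3.4, in dimension one, to the derivative of $\tilde u-u$ along each line through $\theta$. Since $\nabla u(\theta)=0$, and $\ln(1/\omega^+(\Lambda))=O(\Lambda)$ by Proposition 3.2, we obtain
$$|\theta-\tilde\theta|\le|\nabla\tilde u(\theta)|\le\Lambda^C\omega^+(\Lambda).\qquad∎$$

Set $\delta_n=\ln n/\sqrt n$, and fix a sequence which is dense in $\mathcal F$ for the $L^1$ distance. Let $T_n$ be the mode of its first term whose masses on boxes are all within $2\delta_n$ of the empirical masses. Set $T_n=0$ if there is no such term.

For large $n$, the Vapnik–Chervonenkis inequality shows that, with probability at least $1-n^{-2}$, the empirical and true masses of all boxes differ by at most $\delta_n$. In that case the term exists, and Lemma 3.5 applies with $\delta=3\delta_n$. Therefore
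$$|T_n-\theta|\le v_n:=(\ln n)^C\,\omega^+\big(\tfrac12\ln n-O(\ln\ln n)\big).$$
Hence $\mathcal R_n\le v_n+n^{-2}$, and the Borel–Cantelli lemma gives the almost sure bound. Proposition 3.2 shows that $v_n$ has the stated form, since terms of order $\ln\ln n$ are absorbed in its remainders. ∎

### 3.5. Lower bounds in Theorem 2.3

Set $\chi_0=\chi(\cdot/8)$, which equals $1$ on $B(0,2r)$, and $L_0=1+4\big\|\chi_0(x)|x|^2\big\|$. Fix $\beta\in(1,2)$ and set $\Lambda=\frac12\ln n$. Let $\omega_1^-$ denote $\omega^-$ with $\gamma$ replaced by $\gamma_1=\beta^{3/s}\gamma$. Choose $b_1$ admissible at level $\Lambda$ for $\gamma_1$, with $b_1(0)\ge\omega_1^-(\Lambda)/2$.

For a small constant $c_0$, set $b(x)=c_0\chi(x)b_1(\beta^3x)$. Then
$$\|b\|\le c_0\|\chi\|,\qquad|b(x)|\le c_0\exp\big((\beta^3|x|)^{-\alpha}-\Lambda\big),\qquad\|b\|_\infty=o(\Lambda^{-1/\alpha}),\tag8$$
where the last bound comes from Proposition 3.2. Define
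$$u_0(x)=\beta^2\chi_0(x)|x|^2,\qquad u_1(x)=\beta^2\chi_0(x)\,|x-b(x)e_1|^2 .$$
If $c_0$ is small, submultiplicativity shows that both functions have norm at most $L_0$, and $b$ is Lipschitz with constant at most $1-1/\beta$. The equation $x=b(x)e_1$ then has a unique solution $\theta^{(1)}$. It satisfies
$$b(0)/2\le|\theta^{(1)}|=o(1),\qquad u_1(x)\ge|x-\theta^{(1)}|^2\ \text{ on }B(0,2r).$$

We next bound $\varphi(u_1)-\varphi(u_0)$, which vanishes outside $B(0,r/2)$. The derivative of $y\mapsto\exp(-(\beta y)^{-\alpha})$ is at most $C\exp(-(\beta^2y)^{-\alpha})$. So
$$|\varphi(u_1(x))-\varphi(u_0(x))|\le C|b(x)|\exp\Big(-\big(\beta^2(|x|+\|b\|_\infty)\big)^{-\alpha}\Big).$$
If $\|b\|_\infty\le(\beta-1)|x|$, we use the second bound in (8). Otherwise $|x|+\|b\|_\infty=o(\Lambda^{-1/\alpha})$, and we use $|b|\le c_0$. In both cases, for large $n$,
$$|\varphi(u_1)-\varphi(u_0)|\le Cc_0/\sqrt n.\tag9$$

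The ball $B(0,2r)$ has volume at most $1/4$. Hence there is a $C^\infty$ density $f^{(0)}$ which equals $2-\varphi(u_0)$ on this ball, is at most $2-\varphi(r^2)$ outside it, and equals $1/2$ on some small ball disjoint from it. Let $\psi_0$ be a $C^\infty$ density supported in the small ball, and set
$$f^{(1)}=f^{(0)}+\varphi(u_0)-\varphi(u_1)+\zeta\psi_0,$$
where $\zeta$ is chosen so that $f^{(1)}$ has integral one. By (9), $|\zeta|\le Cc_0/\sqrt n$. For large $n$, both functions are $C^\infty$ densities in $\mathcal F$, with modes $0$ and $\theta^{(1)}$, and
$$\int\frac{(f^{(1)}-f^{(0)})^2}{f^{(0)}}\le\frac{Cc_0^2}n .$$
For small $c_0$, the laws of the two $n$-samples are thus within $1/2$ in total variation. Le Cam's two-point inequality gives
$$\mathcal R_n\ge\frac{|\theta^{(1)}|}8\ge\frac{c_0}{32}\,\omega_1^-\big(\tfrac12\ln n\big).$$
We apply Proposition 3.2 with $\gamma_1$, and let $\beta\downarrow1$. The constants depend continuously on $\gamma$, so the three lower bounds follow. ∎
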